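\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{The worst-case cost of safe adaptive control:\\
an exact formula at generic disturbance levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest long-run average cost that an adaptive controller can guarantee for a nonlinear system with affine parameter uncertainty, bounded disturbances and hard constraints. The formula applies to deterministic controllers that retain the ability to return to the set of initial states, as robust MPC does when this set contains its terminal set. For each true parameter it is exact at all but countably many disturbance levels. The optimal cost is the supremum, over convex parameter sets containing the true parameter, of the value of a game in which no learning occurs. In this game, constraints are imposed on the union of the successor sets of the candidate models, and the cost is evaluated on their intersection. Controllers that make finitely many set membership updates approach the optimum without excitation or stability assumptions. The same architecture matches any safe controller if the disturbance level is reduced by an arbitrarily small amount. With $n_\theta$ parameters and storage functions of size $O(\delta^{-q})$ at accuracy $\delta$, the excess cost over $T$ steps is $O(T^{p/(p+1)})$ at almost every level, where $p=q+(n_\theta+1)/2$. This order is optimal for every $n_\theta$ and $q$. Efficient computation is not claimed.
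\end{abstract}

\section{Introduction}
Robust adaptive Model Predictive Control (MPC) enforces constraints for every model that is consistent with past data, and discards models as new data arrive \cite{Tan14,Lor19,Koh21}. Buerger and Cannon \cite{Bue25,Bue26} showed how to do this for nonlinear systems using convex programs and ellipsoidal tubes. Their bound on the long-run average cost \cite[Thm.~2]{Bue25} increases with the diameter of the initial parameter set and is not reduced by learning. Since learning is introduced in order to improve performance, one would like to know the smallest bound of this kind that any safe adaptive controller can guarantee.

In principle the answer is given by dynamic programming with the parameter set as part of the state \cite{Ber73}, but that state is infinite dimensional. Dual MPC schemes therefore approximate the effect of future learning \cite{Par23,Sri26}. Exact solutions are known for special unconstrained linear problems, with peak \cite{Ho26} and $\ell_2$-gain \cite{Ran26} criteria. Without hard constraints, Sokolov \cite{Sok85,Sok18} showed that set membership estimation can asymptotically recover the performance of a known linear model. For nonlinear systems, \cite{Ho21} bounds the number of violations of a specification, and \cite{Koh26} bounds tracking errors and violations of soft constraints. Hard constraints change the problem, because the experiment that would show a better input to be safe may itself be unsafe. The closest work is that of Saligrama \cite{Sal26}, who derives a gap to known-model performance from limits on the information that can be gathered safely, and identifies settings in which the gap vanishes.

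This paper computes the gap for worst-case bounded disturbances. Let $\rho(\Theta)$ be the value of an average cost game in which the inputs must be safe for all models in a fixed set $\Theta$, and the disturbance may only produce transitions that \emph{every} model in $\Theta$ can explain. For controllers that can always return to the set of initial states, we show that the optimal cost at the true parameter $\theta$ is
\[
\sup\{\rho(\Theta):\ \theta\in\Theta\subseteq\Theta_0\}
\]
at all but countably many disturbance levels (Theorem~\ref{thm:value}). Exceptional levels do occur. Each game is played on the state space of the plant, and parameter uncertainty makes its disturbance set smaller. Theorem~\ref{thm:complete} treats safe controllers without the return property. Theorems~\ref{thm:rate} and~\ref{thm:sharp} give matching bounds on the transient in terms of the size of storage functions. Theorem~\ref{thm:fir} applies the formula to impulse response models with convex constraints. For symmetric disturbance sets, not knowing such a model costs at most as much as tripling the constraint back-off, provided the origin remains strictly feasible.

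Several ingredients are classical. Restricting an informed player to non-revealing moves is the central idea of Aumann and Maschler's theory of repeated games \cite{Aum95}. Estimators that stop after finitely many updates because of a dead zone go back to Yakubovich \cite{Yak66} and are used in \cite{Sok85}. Placing a finite model between two disturbance levels follows Liu \cite{Liu17}. We count updates using parallel bodies, as in polytope approximation \cite{Dud74,Bro75}.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $\B$ is the closed unit ball of $\R^{n_\theta}$, and $(a)_+=\max\{a,0\}$. Sums and differences of sets are taken elementwise, and $A\ominus B=\{a:a+B\subseteq A\}$.

\section{Problem statement}
The plant has a measured state $x_t\in\R^{n_x}$ and dynamics
\begin{equation}\label{eq:system}
\begin{aligned}
x_{t+1}&=f(x_t,u_t,\theta)+w_t,\\
f(x,u,\theta)&=f_0(x,u)+F(x,u)\theta,
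\end{aligned}
\end{equation}
where $f_0$ and $F$ are known and continuous. The unknown constant $\theta$ lies in a compact convex set $\Theta_0$, scaled so that $\Theta_0\subseteq\B$. The initial state lies in a nonempty set $\cX_0$. The constraint is $(x_t,u_t)\in\cY$ with $\cY$ compact, and the stage cost is any function $\ell:\cY\to[0,\bar\ell]$. This includes the models, polytopic constraints and quadratic costs of \cite{Bue25}.

The disturbance satisfies
\[
w_t\in\cW_\alpha=\cW+\alpha\cD,\qquad 0\le\alpha\le\bar\alpha\le1,
\]
where the \emph{level} $\alpha$ is known, $\cW$ and $\cD$ are nonempty compact convex sets, and
\begin{equation}\label{eq:D}
F(x,u)\B\subseteq\cD\quad\text{for all }(x,u)\in\cY .
\end{equation}
For example, $\cD$ can be a large ball. If $0\in\operatorname{int}\cW$, it can be a multiple of $\cW$, so that $\alpha$ simply scales the disturbance set. Note that $0\in\cD$ and $\cW_{\alpha+\delta}=\cW_\alpha+\delta\cD$ for $\delta\ge0$.

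A controller $\pi$ is a deterministic map from $(x_0,\dots,x_t)$ to $u_t$. It is \emph{safe} at level $\alpha$ if the constraint holds at all times, for all $x_0\in\cX_0$, $\theta\in\Theta_0$ and disturbances in $\cW_\alpha$. Its performance is measured, as in \cite{Bue25}, by
\begin{equation}\label{eq:cost}
J_\alpha(\pi,\theta)=\sup_{\substack{x_0\in\cX_0\\ w_t\in\cW_\alpha}}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(x_t,u_t).
\end{equation}

The parameters consistent with a transition form the set
\[
\Delta_\alpha(x,u,x^+)=\{\vartheta:x^+-f(x,u,\vartheta)\in\cW_\alpha\},
\]
and the membership sets are $\Theta_{t+1}=\Theta_t\cap\Delta_\alpha(x_t,u_t,x_{t+1})$. Let $\cK$ be the family of nonempty compact convex subsets of $\Theta_0$. We describe the mechanism that enforces the constraints by a safety filter (cf.~\cite{Wab21}).

\begin{definition}
A \emph{filter} is a family of sets
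$\cU_\alpha(x,\Theta)\subseteq\{u:(x,u)\in\cY\}$, for $\Theta\in\cK$ and $\alpha\in[0,\bar\alpha]$, with domains $\cZ_\alpha(\Theta)=\{x:\cU_\alpha(x,\Theta)\ne\emptyset\}$, such that:
\begin{itemize}
\item[F1.] $\cX_0\subseteq\cZ_\alpha(\Theta_0)$.
\item[F2.] $\cU_\alpha(x,\Theta)\subseteq\cU_{\alpha'}(x,\Theta')$ if $\alpha'\le\alpha$ and $\Theta'\subseteq\Theta$.
\item[F3.] If $u\in\cU_\alpha(x,\Theta)$ and $\Theta^+=\Theta\cap\Delta_\alpha(x,u,x^+)$ is nonempty, then $x^+\in\cZ_\alpha(\Theta^+)$.
\end{itemize}
A controller is \emph{admissible} at level $\alpha$ if $u_t\in\cU_\alpha(x_t,\Theta_t)$ along all its trajectories. The infimum of \eqref{eq:cost} over admissible controllers is denoted $J^\star_\alpha(\theta)$.
\end{definition}

Admissible controllers are safe. Two filters are of particular interest.

Let $\cU^{\rm s}_\alpha(x,\Theta)$ consist of the first inputs of all controllers that, started at $x$, satisfy the constraint at all times for all parameters in $\Theta$ and disturbances in $\cW_\alpha$. Define $\cU^{\rm r}_\alpha(x,\Theta)$ in the same way, with the further requirement that every trajectory visits $\cX_0$ infinitely often. Both families satisfy F2. They satisfy F3 because the continuation of such a controller after one transition has the same properties for $(x^+,\Theta^+)$. Hence each is a filter whenever the initial feasibility condition F1 holds.

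The admissible controllers for $\cU^{\rm s}$ are exactly the safe controllers. Those for $\cU^{\rm r}$ include every MPC law that always has a robustly feasible plan ending in a safe, robustly invariant terminal set inside $\cX_0$. This is so whatever its horizon, tubes, objective or exploration strategy.

\section{Uninformative disturbances in prediction}
Tube MPC bounds the union of the sets $f(x,u,\vartheta)+\cW_\alpha$ over $\vartheta\in\Theta$. We also use their intersection,
\begin{equation}\label{eq:inner}
\cI_\alpha(x,u,\Theta)=\bigcap_{\vartheta\in\Theta}
\bigl(f(x,u,\vartheta)+\cW_\alpha\bigr).
\end{equation}
If $\Theta$ is a polytope, it suffices to intersect over its vertices. A state $x^+$ lies in \eqref{eq:inner} if and only if $\Theta\subseteq\Delta_\alpha(x,u,x^+)$, that is, if the transition falsifies no model in $\Theta$. By F3,
\begin{equation}\label{eq:inv}
u\in\cU_\alpha(x,\Theta)\ \Longrightarrow\
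\cI_\alpha(x,u,\Theta)\subseteq\cZ_\alpha(\Theta).
\end{equation}

\begin{definition}
The \emph{silent game} for $\Theta\in\cK$ at level $\alpha$ starts at a state $x_0=x\in\cZ_\alpha(\Theta)$. At step $k$ the controller, knowing the past, chooses $u_k\in\cU_\alpha(x_k,\Theta)$. An opponent then chooses $x_{k+1}\in\cI_\alpha(x_k,u_k,\Theta)$. If this set is empty, the game stops with payoff $0$. An infinite play has payoff $\limsup_T T^{-1}\sum_{k<T}\ell(x_k,u_k)$. Let $\rho_\alpha(x,\Theta)$ be the infimum over the controller's strategies of the supremum of the payoff over plays, and let
\begin{align}
\rho_\alpha(\Theta)&=\sup\{\rho_\alpha(x,\Theta):x\in\cZ_\alpha(\Theta)\},\nonumber\\
V_\alpha(\theta)&=\sup\{\rho_\alpha(\Theta):\theta\in\Theta\in\cK\}.\label{eq:V}
\end{align}
\end{definition}

The game for $\Theta=\{\theta\}$ is the robust control problem with known parameter. Enlarging $\Theta$ restricts both players, so $\rho_\alpha(\Theta)$ need not be monotone in $\Theta$. An input that stops the game is a safe experiment that is certain to be informative.

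\begin{definition}
A filter has the \emph{return property} if, in each silent game and from each state of its domain, the controller has a strategy under which every play reaches $\cX_0$ or stops.
\end{definition}

The filter $\cU^{\rm r}$ always has this property: one follows the controller appearing in its definition, whose continuations again qualify. The filter $\cU^{\rm s}$ has it, for example, if it coincides with $\cU^{\rm r}$. Whenever $\cU^{\rm s}$ has it, the lower bounds below cover all safe controllers.

\begin{lemma}\label{lem:mono}
If the filter has the return property, then $\rho_\alpha(\Theta)=\sup_{x\in\cX_0}\rho_\alpha(x,\Theta)$, and $V_\alpha(\theta)$ is nondecreasing in $\alpha$.
\end{lemma}

\begin{proof}
By F1 and F2, $\cX_0\subseteq\cZ_\alpha(\Theta)$. From any state in $\cZ_\alpha(\Theta)$, the controller can reach $\cX_0$ (unless the game stops) and then use a nearly optimal strategy. A finite initial segment does not affect the payoff, which proves the first claim.

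Now let $\alpha\le\beta$ and $x\in\cX_0$. By F2 and $\cI_\alpha\subseteq\cI_\beta$, a strategy at level $\beta$ is also a strategy at level $\alpha$, and its infinite plays at level $\alpha$ are plays at level $\beta$. Since payoffs are nonnegative, $\rho_\alpha(x,\Theta)\le\rho_\beta(x,\Theta)$.
\end{proof}

\begin{lemma}\label{lem:lower}
If the filter has the return property, then $J_\alpha(\pi,\theta)\ge V_\alpha(\theta)$ for every admissible $\pi$ and every $\theta\in\Theta_0$.
\end{lemma}

\begin{proof}
Fix $\Theta\in\cK$ containing $\theta$, and $x_0\in\cX_0$. While all successors are chosen in $\cI_\alpha(x_t,u_t,\Theta)$, we have $\Theta\subseteq\Theta_t$. Hence F2 gives $u_t\in\cU_\alpha(x_t,\Theta)$, so $\pi$ is a strategy in the silent game for $\Theta$. Each infinite play is a trajectory of \eqref{eq:system} with parameter $\theta$ and disturbances in $\cW_\alpha$. Thus $\rho_\alpha(x_0,\Theta)\le J_\alpha(\pi,\theta)$, and Lemma~\ref{lem:mono} completes the proof.
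\end{proof}

\section{Adaptive control algorithm}
The converse of Lemma~\ref{lem:lower} must deal with disturbances that remove a thin slice of $\Theta_t$ at every step. These are never silent, yet they reveal almost nothing. Algorithm~\ref{alg:main} treats them as silent disturbances at a slightly higher level.

\begin{algorithm}[h]
\caption{Safe adaptive control with margin $\delta$}\label{alg:main}
\textbf{Input:} A filter, a level $\alpha<\bar\alpha$, and $0<\delta\le(\bar\alpha-\alpha)/2$.
\begin{enumerate}
\item Set $\hat\Theta\gets\Theta_0$.
\item Select a strategy for the silent game for $\hat\Theta$ at level $\alpha+2\delta$, started at the current state.
\item At the current state $x$, apply the input $u$ given by this strategy and measure $x^+$.
\item If $x^+\in\cI_{\alpha+\delta}(x,u,\hat\Theta)$, go to step 3. Otherwise update $\hat\Theta\gets\hat\Theta\cap\Delta_\alpha(x,u,x^+)$ and go to step 2.
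\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:feas}
For any filter, Algorithm~\ref{alg:main} is well defined and admissible at level $\alpha$, and $\theta\in\hat\Theta$ at all times. The number of updates is at most
\[
M(\delta)=2^{n_\theta+1}n_\theta\,\delta^{-(n_\theta+1)/2}.
\]
\end{lemma}

\begin{proof}
Let $\beta=\alpha+2\delta$. The set $\hat\Theta$ is formed from a subset of the data, so $\theta\in\Theta_t\subseteq\hat\Theta$. Initially $x_0\in\cZ_\beta(\hat\Theta)$ by F1. If there is no update, then $x^+\in\cI_\beta(x,u,\hat\Theta)$, so the play continues and \eqref{eq:inv} applies. If there is an update, the new set $\hat\Theta^+$ is a nonempty subset of $\hat\Theta\cap\Delta_\beta(x,u,x^+)$, so $x^+\in\cZ_\beta(\hat\Theta^+)$ by F3 and F2. Thus $u_t\in\cU_\beta(x_t,\hat\Theta)\subseteq\cU_\alpha(x_t,\Theta_t)$ for all $t$.

At an update, some $\vartheta\in\hat\Theta$ has $x^+-f(x,u,\vartheta)\notin\cW_\alpha+\delta\cD$. Every $\vartheta'\in\hat\Theta^+$ satisfies
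\[
x^+-f(x,u,\vartheta)\in\cW_\alpha+F(x,u)(\vartheta'-\vartheta),
\]
so $\|\vartheta'-\vartheta\|>\delta$ by \eqref{eq:D}. By convexity there is a unit vector $\eta$ with $\eta^\top(\vartheta'-\vartheta)<-\delta$ for all $\vartheta'\in\hat\Theta^+$. The cap
\[
\{\vartheta+z:z\in\B,\ \eta^\top z\ge1-\delta\}
\]
therefore lies in $\hat\Theta+\B$ and is disjoint from $\hat\Theta^++\B$. It contains a cone of height $\delta$ and base radius $\sqrt\delta$. Its volume is thus at least $b_{n_\theta-1}\delta^{(n_\theta+1)/2}/n_\theta$, where $b_k$ is the volume of the unit ball of $\R^k$ and $b_0=1$. The caps of different updates are disjoint subsets of $2\B$, and $b_k\le2b_{k-1}$, which gives the bound.
\end{proof}

\section{Feedback laws and storage functions}
Bounds over finite horizons require strategies whose transients are uniformly bounded. We express this through a dissipation inequality that is imposed only on the set \eqref{eq:inner}.

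\begin{definition}
Let $\delta>0$ and $\beta=\alpha+2\delta\le\bar\alpha$. A \emph{$\delta$-certificate} for $\Theta\in\cK$ consists of a feedback law $\kappa(x)\in\cU_\beta(x,\Theta)$ and a function $h\ge0$, both defined on $\cZ_\beta(\Theta)$, and a number $0\le c\le\inf_{\vartheta\in\Theta}V_\beta(\vartheta)+\delta$, such that
\begin{equation}\label{eq:diss}
\ell(x,\kappa(x))+h(x^+)\le c+h(x)
\end{equation}
for all $x\in\cZ_\beta(\Theta)$ and $x^+\in\cI_{\alpha+\delta}(x,\kappa(x),\Theta)$. The problem has \emph{settling exponent} $q\ge0$ if, for some constant $D$, certificates with $h\le D\delta^{-q}$ exist for all such $\alpha$, $\delta$ and $\Theta$.
\end{definition}

The settling exponent concerns games with a fixed parameter set, and involves no learning. It is finite whenever $\cD$ is full dimensional, with no stability assumption on the plant or continuity assumption on the filter.

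To show this we use the positional determinacy of mean payoff games \cite{Ehr79,Gur88}. Suppose that a minimizer and a maximizer alternately move along the edges of a finite weighted directed graph without dead ends. Then there are numbers $\nu(i)$, and a strategy for each player depending only on the current vertex, with the following property. From every vertex $i$, the minimizer's strategy keeps the upper limit of the average cost per round at most $\nu(i)$, and the maximizer's strategy keeps its lower limit at least $\nu(i)$.

\begin{lemma}\label{lem:storage}
If $0\in\operatorname{int}\cD$, then for every filter the problem has settling exponent $q=n_x$.
\end{lemma}

\begin{proof}
The sets $\cZ_\beta(\Theta)$ are uniformly bounded. Partition $\cZ_\beta(\Theta)$ into $N\le C\delta^{-n_x}$ cells such that any two points of a cell differ by an element of $\delta\cD$, where $C$ depends only on $\cY$ and $\cD$.

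Give each pair $(x,u)$ with $u\in\cU_\beta(x,\Theta)$ a label $(l,S)$. Here $l$ is $\ell(x,u)$ rounded up to a multiple of $\delta$, and $S$ is the union of the cells that meet $\cI_{\alpha+\delta}(x,u,\Theta)$. By \eqref{eq:inner} and \eqref{eq:inv},
\begin{equation}\label{eq:sandwich}
\cI_{\alpha+\delta}(x,u,\Theta)\subseteq S\subseteq\cI_\beta(x,u,\Theta).
\end{equation}
Put two states in the same class if they lie in the same cell and have the same set of available labels. There are finitely many labels and classes.

Consider the following finite game. At a class, the minimizer chooses an available label $(l,S)$ and pays $l$. The maximizer then chooses a class contained in $S$. If $S$ is empty, the play enters an absorbing cycle of zero cost.

We claim that $\nu(i)\le c:=\rho_\beta(\Theta)+\delta$ for each class $i$. Take a state in class $i$ and any strategy for the silent game at level $\beta$. Let the opponent answer each pair $(x,u)$ with a state in the class that the maximizer's optimal strategy assigns to its label. This is allowed by \eqref{eq:sandwich}. If a label with $S=\emptyset$ occurs, then $\nu(i)\le0$. Otherwise the play is infinite and its payoff is at least $\nu(i)-\delta$. Since the strategy was arbitrary, the claim follows.

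Fix the minimizer's optimal strategy, and let $\kappa(x)$ be an input with the label that it selects for the class of $x$. Every cycle of the remaining graph has mean cost at most $c$, since the maximizer could otherwise follow it forever. Let $h_0(x)$ be the supremum of $\sum(l-c)$ over finite paths from the class of $x$, including the empty path. Then $h_0$ is finite and satisfies \eqref{eq:diss} for all $x^+\in S$. Because $S$ is a union of cells, the same holds for the function $h_1$ that equals the maximum of $h_0$ on each cell.

The function $h_1$ takes at most $N$ values. Obtain $h$ by shifting the smallest value to zero and reducing to $\bar\ell$ each gap between consecutive values that exceeds $\bar\ell$. If $h_1(x^+)\ge h_1(x)$, this does not increase the difference between the values at $x^+$ and $x$. Otherwise that difference is either unchanged or at most $-\bar\ell$, and $\ell-\bar\ell\le0\le c$. Hence \eqref{eq:diss} holds, and $0\le h\le N\bar\ell$. Finally, $c\le V_\beta(\vartheta)+\delta$ for all $\vartheta\in\Theta$ by \eqref{eq:V}.
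\end{proof}

\section{Optimality and transient performance}
For a filter with the return property, write $V_{\alpha+}(\theta)$ for the limit of $V_\beta(\theta)$ as $\beta\downarrow\alpha$. This limit exists by Lemma~\ref{lem:mono}.

\begin{theorem}\label{thm:value}
Let $\alpha<\bar\alpha$. Let $\pi_\delta$ denote Algorithm~\ref{alg:main} when the strategies in step 2 are optimal to within $\delta$. For any filter,
\begin{equation}\label{eq:upper}
J_\alpha(\pi_\delta,\theta)\le V_{\alpha+2\delta}(\theta)+\delta
\quad\text{for all }\theta\in\Theta_0 .
\end{equation}
If the filter has the return property, then
\begin{equation}\label{eq:value}
V_\alpha(\theta)\le J^\star_\alpha(\theta)\le V_{\alpha+}(\theta).
\end{equation}
In that case, for each $\theta$ and all but countably many $\alpha$,
\[
J^\star_\alpha(\theta)=\sup\{\rho_\alpha(\Theta):\theta\in\Theta\in\cK\}.
\]
\end{theorem}

\begin{proof}
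By Lemma~\ref{lem:feas}, each trajectory has finitely many updates. After the last one it is an infinite play of the silent game at level $\alpha+2\delta$ for a set $\hat\Theta$ containing $\theta$. The upper limit of its average cost is at most $\rho_{\alpha+2\delta}(\hat\Theta)+\delta$, which proves \eqref{eq:upper}. Letting $\delta\downarrow0$ and using Lemma~\ref{lem:lower} gives \eqref{eq:value}. The last claim holds because a monotone function has at most countably many discontinuities.
\end{proof}

\begin{remark}
Assume the return property. The exceptional levels may depend on $\theta$, but the controllers $\pi_\delta$ do not. Thus, wherever $V_{\alpha+}(\theta)=V_\alpha(\theta)$, nothing is gained by tuning an admissible controller to $\theta$. The same proof shows that $\inf_\pi\sup_\theta J_\alpha(\pi,\theta)$, taken over admissible $\pi$, equals $\sup_{\Theta\in\cK}\rho_\alpha(\Theta)$ at all but countably many levels. This is the best constant for a bound of the form \cite[Thm.~2]{Bue25}.
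\end{remark}

\begin{remark}
Under the return property and at a non-exceptional level, known-model performance can be approached if and only if $\rho_\alpha(\Theta)\le\rho_\alpha(\{\theta\})$ for every $\Theta\in\cK$ containing $\theta$. This inequality always holds if the filter does not depend on $\Theta$, since enlarging $\Theta$ then restricts only the opponent. Any gap is therefore caused by the constraints.
\end{remark}

Without the return property, one controller need not be optimal for all parameters: an irreversible choice of operating mode may have to be made before any data arrive. The achievable performance is nevertheless still described by silent games, with the trade-off made in the choice of filter.

\begin{theorem}\label{thm:complete}
Let $\pi$ be any controller that is safe at level $\bar\alpha$. There is a filter for which $V_\alpha(\theta)\le J_{\bar\alpha}(\pi,\theta)$ for all $\alpha$ and $\theta$. With this filter, at every level $\alpha<\bar\alpha$,
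\[
J_\alpha(\pi_\delta,\theta)\le J_{\bar\alpha}(\pi,\theta)+\delta
\quad\text{for all }\theta\in\Theta_0 .
\]
\end{theorem}

\begin{proof}
Consider the finite histories under $\pi$ that start in $\cX_0$, end at $x$, and have a membership set at level $\bar\alpha$ containing $\Theta$. For every $\alpha$, let $\cU_\alpha(x,\Theta)$ be the set of inputs that $\pi$ applies at the ends of these histories. These inputs satisfy the constraint because $\pi$ is safe. Conditions F1 and F2 are immediate. Condition F3 follows by appending $x^+$ to the history, since $\Delta_\alpha\subseteq\Delta_{\bar\alpha}$.

In the silent game from $x\in\cZ_\alpha(\Theta)$, choose one such history and continue to apply $\pi$. The history followed by any infinite play is a trajectory of $\pi$ at level $\bar\alpha$ for each $\theta\in\Theta$. Hence $\rho_\alpha(\Theta)\le J_{\bar\alpha}(\pi,\theta)$ for each $\theta\in\Theta$. The claims follow from \eqref{eq:V} and \eqref{eq:upper}.
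\end{proof}

We next let the margin decrease with time. Given a settling exponent $q$, define
\[
p=q+\frac{n_\theta+1}{2},\qquad
\delta_j=\frac{\bar\alpha-\alpha}{2}\,2^{-j/(p+1)} .
\]
Let $\pi^\star$ denote Algorithm~\ref{alg:main} with margin $\delta(t)=\delta_j$ for $2^j\le t+1<2^{j+1}$. In step 2 it uses the feedback law of a $\delta_j$-certificate for $\hat\Theta$ with $h\le D\delta_j^{-q}$. When $j$ increases, it keeps $\hat\Theta$ and repeats step 2.

\begin{theorem}\label{thm:rate}
Suppose that the filter has the return property and that the problem has settling exponent $q$. (By Lemma~\ref{lem:storage}, one can take $q=n_x$ if $0\in\operatorname{int}\cD$.) Then for each $\alpha<\bar\alpha$ the controller $\pi^\star$ is admissible, and $J_\alpha(\pi^\star,\theta)\le V_{\alpha+}(\theta)$ for all $\theta$. If
\begin{equation}\label{eq:lip}
V_{\alpha+\delta}(\theta)-V_\alpha(\theta)=O(\delta)\quad\text{as }\delta\downarrow0,
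\end{equation}
then there is a constant $C$, independent of $T\ge1$, $x_0$ and the disturbances, such that
\begin{equation}\label{eq:rate}
\sum_{t=0}^{T-1}\ell(x_t,u_t)\le TJ^\star_\alpha(\theta)+CT^{p/(p+1)} .
\end{equation}
For each $\theta$, condition \eqref{eq:lip} holds at almost every $\alpha$.
\end{theorem}

\begin{proof}
Reducing the margin enlarges $\cZ_{\alpha+2\delta}(\hat\Theta)$ by F2. The proof of Lemma~\ref{lem:feas} therefore applies on each interval of constant $j$. It gives admissibility, and splits the interval into at most $M(\delta_j)+1$ runs with a fixed certificate.

Within a run, \eqref{eq:diss} holds at every step except possibly the last, whose cost is at most $\bar\ell$. Since $\theta\in\hat\Theta$, a run of length $\tau$ costs at most
\[
\tau\bigl(V_{\alpha+2\delta_j}(\theta)+\delta_j\bigr)+D\delta_j^{-q}+\bar\ell .
\]
Moreover,
\[
2^j\delta_j+(M(\delta_j)+1)(D\delta_j^{-q}+\bar\ell)=O(2^{jp/(p+1)}).
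\]
Summing over $j\le\log_2T$ gives
\[
\sum_{t<T}\ell(x_t,u_t)\le\sum_{t<T}V_{\alpha+2\delta(t)}(\theta)+O(T^{p/(p+1)}),
\]
which proves the bound on $J_\alpha(\pi^\star,\theta)$.

Under \eqref{eq:lip}, we have $J^\star_\alpha(\theta)=V_\alpha(\theta)$ by \eqref{eq:value}. Since $V$ is bounded and $\sum_{t<T}\delta(t)=O(T^{p/(p+1)})$, we obtain \eqref{eq:rate}. Finally, a monotone function has a finite derivative almost everywhere.
\end{proof}

\section{Sharpness and examples}
\subsection{Optimal order of the transient}
Fix $n_\theta\ge1$ and $q\ge0$. We consider the rejection of an unknown offset $\theta\in\Theta_0=\B$ using a setpoint $s$, any change of which starts a transient $\zeta$. The state is $(e,s,\zeta)\in\R^{2n_\theta+1}$, the input is $(a,\mu)\in2\B\times[0,2]$, and
\begin{equation}\label{eq:hard}
\begin{aligned}
s^+&=s+(\mu-1)_+(a-s),\\
\zeta^+&=\max\{g(\zeta),\min\{\mu,1\}\},\\
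e^+&=\theta-s^++w,\qquad w\in(2+\alpha)\B .
\end{aligned}
\end{equation}
Here $\bar\alpha=1$, and $\cD$ is the unit ball in the coordinates $e$. If $q=0$, let $g=0$. If $q>0$, let $g(\zeta)=\zeta(1+\zeta^{q+1})^{-1/(q+1)}$, which is increasing and has iterates $g^k(1)=(k+1)^{-1/(q+1)}$. The stage cost is $\ell=\|e\|+\zeta$, the state constraints are
\[
\|s\|\le2,\qquad 0\le\zeta\le1,\qquad \|e+s\|\le2+\|s\|,
\]
and $\cX_0$ is the set of all states that satisfy them.

Let $R(\Theta)=\max_{\vartheta\in\Theta}\|\vartheta\|$. All successors satisfy the state constraints if and only if
\begin{equation}\label{eq:safe}
\|s^+\|\ge R(\Theta)+\alpha,
\end{equation}
and this can be achieved from every state in $\cX_0$. Hence \eqref{eq:safe} describes the filter $\cU^{\rm s}$. Its domains all equal $\cX_0$, so it has the return property.

\begin{theorem}\label{thm:sharp}
The problem \eqref{eq:hard} has settling exponent $q$, and $J^\star_\alpha(\theta)=V_\alpha(\theta)=2+2\alpha$ for $\alpha<1$, so \eqref{eq:lip} holds. There are $c_0,T_0>0$ with the following property. For every $\alpha<1$, every safe controller, every $x_0\in\cX_0$, every $\theta\in\frac12\B$ and every $T\ge T_0$, some disturbance sequence gives
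\[
\sum_{t=0}^{T-1}\ell(x_t,u_t)\ge TJ^\star_\alpha(\theta)+c_0T^{p/(p+1)} .
\]
\end{theorem}

\begin{proof}
\emph{Value and certificates.} For $\Theta=\{\theta\}$, condition \eqref{eq:safe} implies $\|s^+-\theta\|\ge\alpha$. The opponent can then enforce $\|e^+\|\ge2+2\alpha$, so $V_\alpha(\theta)\ge2+2\alpha$.

Now take any $\Theta\in\cK$, any level $\beta$ and any $\delta\in(0,1)$. Choose a unit vector $\eta$ with $R(\Theta)\eta\in\Theta$, and put $s^*=(R(\Theta)+\beta)\eta$. Apply $(a,\mu)=(s^*,2)$ if $s\ne s^*$, and $(a,\mu)=(0,0)$ otherwise. Then $s^+=s^*$, which satisfies \eqref{eq:safe} at level $\beta$. Every successor in $\cI_\beta$ is consistent with the model $R(\Theta)\eta$, and so has $\|e^+\|\le2+2\beta$.

Let $H(\zeta)=\sum_{k\ge0}(g^k(\zeta)-\delta)_+$ and
\[
h=H(\zeta)+(\|e\|-2-2\beta)_++H(1)\,\mathbf 1_{\{s\ne s^*\}} .
\]
We have $h(x^+)=H(g(\zeta))$ if $s=s^*$, and $h(x^+)=H(1)$ otherwise. In both cases \eqref{eq:diss} holds on all of $\cI_\beta$ with $c=2+2\beta+\delta$. Also $h\le2H(1)+6$, where $H(1)\le1$ if $q=0$ and $H(1)\le(1+1/q)\delta^{-q}$ if $q>0$. Summing \eqref{eq:diss} and letting $\delta\downarrow0$ gives $\rho_\beta(\Theta)\le2+2\beta$. With Theorem~\ref{thm:value}, this proves the first sentence.

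\emph{Construction of the disturbance.} Let $\omega=2+\alpha$ and $0<\epsilon\le1/16$. Put $K=\lfloor1/(2\epsilon)\rfloor$ and $r_k=1-k\epsilon$ for $0\le k\le K$. A maximal packing of the sphere, containing an antipodal pair, gives unit vectors $\xi_1,\dots,\xi_N$ at mutual distances at least $8\sqrt\epsilon$, where
\[
N\ge\max\{2,c_1\epsilon^{-(n_\theta-1)/2}\}.
\]
Thus $m=K(N-1)\ge c_2\epsilon^{-(n_\theta+1)/2}$, with $c_1,c_2>0$ depending only on $n_\theta$.

For $t\ge1$, the values $s_t$ and $\zeta_t$ are determined before $w_{t-1}$ is chosen. Choosing $w_{t-1}$ amounts to choosing $y_t=e_t+s_t=\theta+w_{t-1}$, and then $\Theta_t=\Theta_{t-1}\cap(y_t+\omega\B)$. We always take
\[
y_t=-(\omega-r)\eta_t,\qquad\eta_t=s_t/\|s_t\|,
\]
for some $r\in[\frac12,1]$. This falsifies no point of $r\B$. By induction $\frac12\B\subseteq\Theta_t$, so the disturbance is allowed for every $\theta\in\frac12\B$, and $s_t\neq0$ by \eqref{eq:safe}. Also by \eqref{eq:safe},
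\begin{equation}\label{eq:e}
\|e_t\|=\omega-r+\|s_t\|\ge2+2\alpha+R(\Theta_{t-1})-r .
\end{equation}

A \emph{hold} is a maximal interval of times $t\ge1$ on which $s_t$ is constant. It \emph{settles} at the first of its times, if any, with $\zeta_t<\epsilon$. Number the holds that settle in order. Suppose that $\zeta_t<\epsilon$ and that $t$ lies in the $i$th of these holds, with $i\le m$. Then take $r=r_{k+1}$, where $k=\lfloor(i-1)/(N-1)\rfloor$, and call this a \emph{cut in layer $k$}. At all other times take $r=R(\Theta_{t-1})$, which leaves the membership set unchanged.

We claim that $R(\Theta_{t-1})\ge r_k$ at each cut in layer $k$. Cuts in earlier layers retain all of $r_k\B$. For a cut in layer $k$, put $b=\omega-r_{k+1}\ge1$. Then
\[
\|r_k\xi_j-y_t\|^2=(\omega+\epsilon)^2-r_kb\,\|\xi_j-\eta_t\|^2 .
\]
Since $r_kb\ge\frac12$ and $\omega\le3$, the point $r_k\xi_j$ is falsified only if $\|\xi_j-\eta_t\|<4\sqrt\epsilon$. For a given direction $\eta_t$ this holds for at most one $j$. Layer $k$ uses at most $N-1$ directions, one per hold, so some $r_k\xi_j$ survives throughout the layer. This proves the claim.

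\emph{Cost.} By \eqref{eq:e}, we have $\ell(x_t,u_t)\ge2+2\alpha+\zeta_t$ for all $t\ge1$, and $\ell(x_t,u_t)\ge2+2\alpha+\epsilon$ at each cut. If at most $m$ holds settle before time $T$, then every step $1\le t<T$ is a cut or has $\zeta_t\ge\epsilon$. Each such step costs at least $2+2\alpha+\epsilon$.

Otherwise, at least $m$ holds that begin after $t=1$ settle before time $T$. Each begins with $\zeta=1$, because a change of $s$ requires $\mu>1$. The sum of $\zeta_t$ over such a hold, before it settles, is at least $\epsilon^{-q}/2$. For $q=0$ this follows from its first step. For $q>0$, a hold that settles at its $j$th step has $j^{-1/(q+1)}<\epsilon$, and its preceding $j-1\ge j/2$ steps each contribute at least $\epsilon$.

In either case,
\begin{multline*}
\sum_{t<T}\ell(x_t,u_t)\ge(T-1)(2+2\alpha)\\
+\min\{\epsilon(T-1),\ c_2\epsilon^{-p}/2\}.
\end{multline*}
Taking $\epsilon=T^{-1/(p+1)}$ with $T$ large completes the proof.
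\end{proof}

Thus the exponent in \eqref{eq:rate} is optimal for every $n_\theta$ and $q$. The lower bound holds for one fixed plant, and even for safe controllers tuned to $T$ and $\theta$. We do not know whether the value $q=n_x$ in Lemma~\ref{lem:storage} is optimal.

\subsection{Impulse response models}
We now bound \eqref{eq:V} for the model class of \cite{Tan14}. Let
\[
y_{t+1}=G(\theta)\phi_t+w_t,\qquad\phi_t=(u_t,\dots,u_{t-n}),
\]
with $G$ affine in $\theta$. The state consists of $y_t$ and the $n$ stored inputs, and $\cW$ and $\cD$ act only on $y$. The constraints are $y_t\in Y$ and $u_t\in U$, where $Y$ and $U$ are compact and convex and $0\in U$. The set $\cX_0$ consists of the states at rest, meaning that $y\in Y$ and the stored inputs are zero. Define
\[
\cC_\alpha=Y\ominus\cW_\alpha,\qquad
\cC'_\alpha=\cC_\alpha\ominus(\cW_\alpha-\cW_\alpha).
\]
If $\cW_\alpha=-\cW_\alpha$, then $\cC'_\alpha=Y\ominus3\cW_\alpha$.

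Call a sequence of future inputs $(\cC,\Theta)$-\emph{feasible} if it lies in $U$, is eventually zero, and gives $G(\vartheta)\phi_k\in\cC$ at every step for all $\vartheta\in\Theta$. At each state satisfying the constraints, allow the first inputs of the $(\cC_\alpha,\Theta)$-feasible sequences. If $0\in\cC_{\bar\alpha}$, this defines a filter with the return property, because tails of feasible sequences are feasible and end at rest. Let $\rho'_\alpha(\theta)$ be the optimal cost \eqref{eq:cost} when $\theta$ is known and the filter uses $\cC'_\alpha$ in place of $\cC_\alpha$.

\begin{theorem}\label{thm:fir}
If $0\in\operatorname{int}\cC'_{\bar\alpha}$, then for every stage cost, every $\Theta_0$, and all $\alpha$ and $\theta\in\Theta_0$,
\[
\rho_\alpha(\{\theta\})\le V_\alpha(\theta)\le\rho'_\alpha(\theta).
\]
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:V}. For the second, fix $\Theta\in\cK$ containing $\theta$. By Lemma~\ref{lem:mono} it suffices to consider games started at rest.

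Suppose that every $(\cC'_\alpha,\{\theta\})$-feasible sequence from rest is $(\cC_\alpha,\Theta)$-feasible. Any finite input history of a controller for the tightened problem extends to such a sequence. This controller is therefore a strategy in the silent game, and its infinite plays are trajectories with parameter $\theta$. Hence $\rho_\alpha(\Theta)\le\rho'_\alpha(\theta)$.

Otherwise, take a $(\cC'_\alpha,\{\theta\})$-feasible sequence from rest that is not $(\cC_\alpha,\Theta)$-feasible. Let $\lambda\in[0,1)$ be the largest factor for which the scaled sequence is $(\cC_\alpha,\Theta)$-feasible. By compactness, there are $k$ and $\vartheta\in\Theta$ with $\lambda G(\vartheta)\phi_k\notin\operatorname{int}\cC_\alpha$. By convexity, $\lambda G(\theta)\phi_k\in\operatorname{int}\cC'_\alpha$. Play the scaled sequence. If the opponent had a move at step $k$, then
\[
\lambda G(\vartheta)\phi_k\in\lambda G(\theta)\phi_k+(\cW_\alpha-\cW_\alpha)
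\subseteq\operatorname{int}\cC_\alpha,
\]
which is a contradiction. So the game stops, and $\rho_\alpha(\Theta)=0$.
\end{proof}

\subsection{Scalar examples}
In the following examples the filter is $\cU^{\rm s}$ and $\cX_0$ is the whole state interval. Thus $J^\star$ is the optimum over all safe controllers.

\emph{The factor three is attained.} Let $x^+=\theta u+w$, with $\Theta_0=[0,1]$, $|w|\le\omega<1$ and $|x|\le1$. Let $u\in[0,\bar u]$ with $\bar u\ge1$, and $\ell=\bar u-u$. We index the level by $\omega$.

For $\Theta=[a,b]$, the largest safe input is $u_b=\min\{\bar u,(1-\omega)/b\}$. The controller can stop the game if and only if $(b-a)u_b>2\omega$, and otherwise the value is $\bar u-u_b$. The supremum in \eqref{eq:V} can therefore be taken with $a=\theta$. When $u_b<\bar u$, the game then cannot be stopped exactly when $\theta u_b\ge1-3\omega$. For $\theta>0$ this gives an expression for $V$ that is continuous in $\omega$, so Theorem~\ref{thm:value} yields
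\[
J^\star(\theta)=\Bigl(\bar u-\max\Bigl\{1-\omega,\frac{1-3\omega}{\theta}\Bigr\}\Bigr)_+ .
\]
With known $\theta$ the optimum is $(\bar u-(1-\omega)/\theta)_+$. If $\omega\ge1/3$, no safe controller improves on the non-adaptive input $1-\omega$. If $\omega<1/3$ and $0<\theta\le(1-3\omega)/(1-\omega)$, the upper bound of Theorem~\ref{thm:fir} holds with equality.

\emph{The formula accounts for probing.} Enlarge the intervals to $u\in[-\bar u,\bar u]$ and $x\in[-\bar u-1,1]$, and take $\omega=1/3$ and $\theta=0$. A controller that minimizes the stage cost over the currently safe inputs applies $u=2/3$. The disturbance $w=1/3$ then falsifies no model, and the cost remains $\bar u-2/3$ forever.

In the silent game for $[0,b]$, however, the safe input $-\bar u$ stops the game unless $b\bar u\le2\omega$. For $\omega\ge1/3$ it follows that $V(0)\le\bar u(3\omega-1)/(2\omega)$. Hence $J^\star(0)=0$ at $\omega=1/3$.

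\emph{Exceptional levels exist.} Let $x^+=u_1-\theta+w$, with $|w|\le1+\alpha$ and $\Theta_0=[0,1]$. Let $\ell=u_2$, and impose $x\in[-1,4]$, $u\in[0,2]\times[0,1]$ and $(1-u_2)(x-1)\le0$. Successors are safe exactly when $u_1\ge\max\Theta+\alpha$.

At $\alpha=0$, the input $u_1=\max\Theta$ gives $x^+\le1$ in the silent game. This permits $u_2=0$, so $V_0=0$. Now take $\theta=0$ and $w_t=1-b_{t+1}$, where $1=b_0>b_1>\dots>0$. Then $\Theta_t=[0,b_t]$, and safety forces $x_{t+1}\ge1+b_t-b_{t+1}>1$. Thus $u_2=1$ at all $t\ge1$, and $J^\star_0(0)=1>V_0(0)$.

\section{Conclusion}
For controllers with the return property, and outside a countable set of disturbance levels for each parameter, the optimal worst-case average cost of safe adaptive control is determined by games with a fixed parameter set. Feasibility must be maintained on the union of the predicted successor sets, whereas a cost decrease is needed only on their intersection. This accounts for the benefit of probing and for the part of the uncertainty that cannot safely be removed. For a given settling exponent and at almost every level, the transient bound has the best possible order.

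The finite games used in Lemma~\ref{lem:storage} are too large for online use. An open problem is to approximate \eqref{eq:diss} by convex programs, for example by combining the ellipsoidal tubes of \cite{Bue25} with a second tube built from \eqref{eq:inner}. Output feedback and time-varying parameters also remain to be treated.

\begin{thebibliography}{99}
\bibitem{Tan14} M. Tanaskovic, L. Fagiano, R. Smith, and M. Morari, ``Adaptive receding horizon control for constrained MIMO systems,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{Lor19} M. Lorenzen, M. Cannon, and F. Allg\"ower, ``Robust MPC with recursive model update,'' \emph{Automatica}, vol.~103, 2019.
\bibitem{Koh21} J. K\"ohler, P. K\"otting, R. Soloperto, F. Allg\"ower, and M.~A. M\"uller, ``A robust adaptive model predictive control framework for nonlinear uncertain systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~31, 2021.
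\bibitem{Bue25} J. Buerger and M. Cannon, ``Safe adaptive NMPC using ellipsoidal tubes,'' arXiv preprint, Jan. 2025.
\bibitem{Bue26} J. Buerger and M. Cannon, ``Robust adaptive NMPC using ellipsoidal tubes,'' arXiv:2603.05029, 2026.
\bibitem{Ber73} D.~P. Bertsekas and I.~B. Rhodes, ``Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, 1973.
\bibitem{Par23} A. Parsi, A. Iannelli, and R.~S. Smith, ``An explicit dual control approach for constrained reference tracking of uncertain linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{Sri26} A. Srinivasan, S. Panse, and G. Chou, ``Planning to learn: Real-time robust adaptive control on the GPU with guaranteed future learning,'' arXiv:2610.20925, 2026.
\bibitem{Ho26} D. Ho, ``Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty,'' arXiv:2608.13651, 2026.
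\bibitem{Ran26} A. Rantzer, ``Minimax optimal dual control -- The single input case,'' arXiv:2604.18550, 2026.
\bibitem{Sok85} V.~F. Sokolov, ``Adaptive suboptimal control of a linear system with bounded disturbances,'' \emph{Syst. Control Lett.}, vol.~6, 1985.
\bibitem{Sok18} V.~F. Sokolov, ``Problems of adaptive optimal control of discrete-time systems under bounded disturbance and linear performance indexes,'' \emph{Avtomatika i Telemekhanika}, no.~6, pp.~155--171, 2018.
\bibitem{Ho21} D. Ho, H.~M. Le, J.~C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{Koh26} J. K\"ohler, ``Certainty-equivalent adaptive MPC for uncertain nonlinear systems,'' arXiv:2603.17843, 2026.
\bibitem{Sal26} V. Saligrama, ``When can safe controllers adapt? Information before commitment,'' arXiv:2607.16895, 2026.
\bibitem{Aum95} R.~J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
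\bibitem{Yak66} V.~A. Yakubovich, ``Recurrent finitely convergent algorithms for solving systems of inequalities,'' \emph{Soviet Math. Dokl.}, vol.~7, 1966.
\bibitem{Liu17} J. Liu, ``Robust abstractions for control synthesis: Completeness via robustness for linear-time properties,'' in \emph{Proc. HSCC}, 2017.
\bibitem{Dud74} R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, 1974.
\bibitem{Bro75} E.~M. Bronshtein and L.~D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol.~16, 1975.
\bibitem{Wab21} K.~P. Wabersich and M.~N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, vol.~129, 2021.
\bibitem{Ehr79} A. Ehrenfeucht and J. Mycielski, ``Positional strategies for mean payoff games,'' \emph{Int. J. Game Theory}, vol.~8, 1979.
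\bibitem{Gur88} V.~A. Gurvich, A.~V. Karzanov, and L.~G. Khachiyan, ``Cyclic games and an algorithm to find minimax cycle means in directed graphs,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~28, 1988.
\end{thebibliography}

\end{document}
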